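# Hypothesis Spaces for Co-Learning Recursive Languages from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is concerned with the hypothesis spaces in which an indexed family of recursive languages can be co-learned from positive data. A co-learner reads the positive examples of a target language and irrevocably deletes hypotheses. It succeeds if exactly one hypothesis survives, and this hypothesis is correct. Freivalds and Zeugmann proved that every family learnable in the limit is co-learnable in *some* hypothesis space.

We determine *all* hypothesis spaces in which a given family is co-learnable. Apart from learnability in the limit, two properties of the space are together necessary and sufficient. It must have a co-r.e. set of representatives, and it must allow a weak form of padding for the hypotheses that properly contain a target language.

As applications, we determine which languages have to be repeated infinitely often, and we characterize the families for which infinite repetition, effective or not, always suffices. We also give a criterion for absolute co-learnability that refers to the family alone.

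## 1. Introduction

We study learning by elimination in the model of Freivalds, Karpinski and Smith (1994), which Freivalds and Zeugmann (1995) carried over to languages. An indexed family $\mathcal L$ and a hypothesis space $\psi$ are fixed in advance. The learner receives all positive examples of a language from $\mathcal L$, and must delete every $\psi$-index except a single correct one. If this can be done, we call $\psi$ *suitable* for $\mathcal L$.

Freivalds and Zeugmann (1995) showed that $\mathcal L$ has a suitable space if and only if it is learnable in the limit. Their space repeats every language infinitely often, and the repetitions can be computed. They also showed that a language properly containing another target language must have infinitely many indices. Finally, they proved that suitability passes from a one-to-one class preserving space to every class preserving space reducible to it. These results leave a gap between necessary and sufficient conditions.

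Later work closed this gap in related settings. Kummer (1995) proved that an r.e. class of recursive functions is co-learnable in all its computable numberings if and only if these are all equivalent. Freivalds, Karpinski, Smith and Wiehagen (2002) treated such a class in a given numbering. They showed that decidable equality and paddability are each sufficient, and they also obtained a necessary and sufficient condition. For languages, the closest work is that of Lange, Wiehagen and Zeugmann (1996) and Jain, Kinber, Lange, Wiehagen and Zeugmann (2000). There, co-learnability in *all* class preserving spaces is characterized: the family must be inclusion-free, and all these spaces must have decidable equality. More recently, Bazhenov et al. (2024) characterized co-learning of algebraic structures, for learners that need not be computable.

To our knowledge, no characterization was known for positive data and an arbitrary *given* space. The difficulty comes from inclusions, which do not occur between total functions. A co-learner must eventually delete every index of a proper superset of the target, although no example refutes it. Yet any such deletion may turn out to have removed a correct hypothesis.

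Our main result, Theorem 4, characterizes suitability for every indexed family and every class comprising space. In particular, for class preserving spaces with decidable equality, the counting condition of Freivalds and Zeugmann is the only obstacle beyond learnability in the limit (Corollary 5). This classifies all class preserving spaces for the pattern languages.

We then sharpen their construction in two directions. Theorem 7 says exactly which sets of languages can do with finitely many indices each. Theorem 9 says exactly when the repetitions need not be computable. Finally, Theorem 11 removes the quantifier over hypothesis spaces from the known criterion for absolute co-learning.

## 2. Notations and Definitions

For recursion theory we refer to Rogers (1967). Let $\mathbb N=\{0,1,\dots\}$, let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function, and let $\subset$ denote proper inclusion. We write $\varphi_e$ for the $e$th partial recursive function, $W_e$ for the $e$th r.e. set, and $W_{e,s}$ for its part enumerated within $s$ steps. Tuples and strings are identified with their codes. Two sets ***agree below*** $n$ if they contain the same numbers less than $n$.

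An ***indexed family*** $\mathcal L=(L_i)_{i\in\mathbb N}$ is a uniformly recursive sequence of non-empty subsets of $\mathbb N$. A language in $range(\mathcal L)$ is ***minimal*** if it has no proper subset in $range(\mathcal L)$. The family is ***inclusion-free*** if all its languages are minimal.

A ***hypothesis space*** is a recursive function $\psi:\mathbb N^2\to\{0,1\}$. We write $H_j=\{x\mid\psi(j,x)=1\}$ and call $j$ an index of $H_j$. The space is ***class comprising*** for $\mathcal L$ if $range(\mathcal L)\subseteq\{H_j\mid j\in\mathbb N\}$, and ***class preserving*** if equality holds. The relation $H_j=H_k$ is always co-r.e. If it is recursive, then $\psi$ has ***decidable equality***. An index $j$ is ***oversized*** if $L\subset H_j$ for some $L\in range(\mathcal L)$.

A ***text*** for $L$ is an infinite sequence $t$ with range $L$. Its initial segment of length $s+1$ is $t_s$, and the set of numbers occurring in $t_s$ is $t_s^+$.

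**Definition 1. (Gold, 1967)** *An algorithm **learns $\mathcal L$ in the limit** with respect to $\psi$ if, on every text for every $L\in range(\mathcal L)$, its guesses converge to an index of $L$. We write $\mathcal L\in LIM$ if this is possible for some $\psi$.*

**Proposition 1. (cf. Lange and Zeugmann, 1993b)** *If $\mathcal L\in LIM$, then $\mathcal L$ is learnable in the limit with respect to every class comprising hypothesis space.*

**Definition 2. (Freivalds and Zeugmann, 1995)** *A **co-learning machine** (CLM) is an algorithm that reads a text and from time to time outputs a number, which is thereby **deleted**. A space $\psi$ is **suitable** for $\mathcal L$ if some CLM, on every text for every $L\in range(\mathcal L)$, deletes all numbers but one, and the surviving number is an index of $L$. The family is **absolutely co-learnable** if every class preserving space is suitable for it.*

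A CLM may be allowed to delete a finite set in one step, since it can queue its outputs. For a CLM and a finite sequence $\sigma$, let $E(\sigma)$ be the set of numbers deleted within $|\sigma|$ computation steps on an input beginning with $\sigma$. This finite set is computable from $\sigma$ and grows when $\sigma$ is extended. The set deleted on a text $t$ is $E(t)=\bigcup_sE(t_s)$.

**Proposition 2. (Freivalds and Zeugmann, 1995, Theorems 2, 3 and 9)**

(1) *$\mathcal L$ has a suitable space if and only if $\mathcal L\in LIM$.*

(2) *In a suitable space, every non-minimal language of $\mathcal L$ has infinitely many indices.*

The characterization uses the following two notions.

**Definition 3.** *Let $\psi$ be class comprising for $\mathcal L$.*

*A **selector** is a co-r.e. set containing exactly one index of each $L\in range(\mathcal L)$.*

*A **weak padding** consists of an r.e. set $D$ and a co-r.e. relation $P\subseteq\mathbb N^2$ such that*

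(1) *$D$ contains all oversized indices, and*

(2) *if $j\in D$ and $H_j\in range(\mathcal L)$, then there is exactly one $k$ with $(j,k)\in P$, and this $k$ satisfies $k>j$ and $H_k=H_j$.*

Thus a weak padding need not act on minimal languages, and the new index need not be computable from the old one.

If $range(\mathcal L)$ is infinite, we can enumerate its languages without repetition, because the set of least indices is r.e. Suitability depends only on $range(\mathcal L)$. Hence, for infinite ranges, the following definition loses no generality by assuming $\mathcal L$ to be one-to-one.

**Definition 4.** *Let $\mathcal L$ be one-to-one, and put $d(i,k)=\min(L_i\,\triangle\,L_k)$ for $i\ne k$. The language $L_i$ is **isolated** if $d(i,k)$ is bounded as $k$ varies. For a non-decreasing recursive function $g$, let*
$$N_g(i)=\{k\ne i\mid k\le g(d(i,k))\}.$$
*We call $L_i$ a **$g$-limit** if $N_g(i)$ is infinite.*

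Informally, $L_i$ is a $g$-limit if it is approached by other languages that appear in the enumeration within the time allowed by $g$. From now on, $g$ always denotes a non-decreasing recursive function.

## 3. Results

### 3.1. Basic Results

We prepare the main results by three lemmas. The first one shows that a weak padding can be iterated, even though its single steps may not be computable.

**Lemma 1.** *If $\psi$ has a weak padding, then there are an r.e. set $S\subseteq\mathbb N^2$ and a co-r.e. relation $Q\subseteq\mathbb N^3$ such that, for all $a,n,k$:*

(1) *$Q(a,n,k)$ implies $k\ge\max(a,n)$ and $H_k=H_a$;*

(2) *$(a,n)\in S$ if $n=0$ or $a$ is oversized;*

(3) *if $(a,n)\in S$ and $H_a\in range(\mathcal L)$, then exactly one $k$ satisfies $Q(a,n,k)$.*

*Proof.* Let $(D,P)$ be a weak padding. Draw an edge from $j$ to $k$ if $(j,k)\in P$, $k>j$ and $H_k=H_j$. The edge relation is co-r.e. Paths are increasing, and we allow paths of length zero.

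Let $Q(a,n,k)$ hold if there is a path $a=c_0,\dots,c_m=k$ with $k\ge n$ and $c_r<n$ for all $r<m$. Only finitely many increasing sequences lead from $a$ to $k$, so $Q$ is co-r.e. For the same reason, reachability is co-r.e. Therefore
$$S=\{(a,n)\mid\text{every }c<n\text{ is in }D\text{ or is not reachable from }a\}$$
is r.e.

Assertion (1) is immediate. Assertion (2) holds because every index reachable from an oversized index is oversized. Under the assumptions of (3), every reachable $c<n$ lies in $D$ and has $H_c=H_a$. So it has exactly one outgoing edge. Hence the path from $a$ continues in exactly one way until it first reaches a number $\ge n$. q.e.d.

Next we arrange a one-to-one family in a tree. For $k>0$, the *parent* of $k$ is the least $i<k$ that maximizes $d(i,k)$. Let $X_0$ and $X_1$ be the sets of numbers of even and of odd depth. They are recursive, and no number lies in the same one as its parent. Let $C_g(i)$ be the set of all $k\in N_g(i)$ with parent $i$.

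**Lemma 2.** *Let $\mathcal L$ be one-to-one.*

(1) *$L_i$ is non-isolated if and only if it is a $g$-limit for some $g$.*

(2) *If $L_i$ is a $g$-limit, then $d(i,k)$ is unbounded on $k\in C_g(i)$.*

(3) *If the elements of $C_g(i)$ are bounded by a recursive function of $i$, then so are the elements of $N_g(i)$.*

*Proof.* If $k\in N_g(i)$ and $d(i,k)\le m$, then $k\le g(m)$. Thus, if $N_g(i)$ is infinite, $d(i,\cdot)$ is unbounded on it, and $L_i$ is non-isolated. Conversely, for non-isolated $L_i$, let $g(m)$ be the least $k\ne i$ with $d(i,k)\ge m$. Then $g$ is recursive, non-decreasing and unbounded, and its values lie in $N_g(i)$. This proves (1).

*Claim.* If $k\in N_g(i)$ and $m=d(i,k)$ exceeds $d(i,v)$ for all $v<i$, then $d(i,k')=m$ for some $k'\in C_g(i)$.

Let $k'$ be least such that $L_{k'}$ and $L_k$ agree below $m+1$. Then $d(i,k')=m$ and $k'\le k\le g(m)$, so $k'\in N_g(i)$. The assumption on $m$ gives $k'>i$. By minimality of $k'$, we have $d(v,k')\le m$ for all $v<k'$. For $v<i$ we have $d(v,k')=d(v,i)<m$. So $i$ is the parent of $k'$, and the claim follows.

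Assertion (2) follows from the claim and the unboundedness noted above. For (3), let $b(i)$ be a recursive bound for $C_g(i)$. Compute a number $m_i$ with $d(i,v)\le m_i$ for all $v\le\max(i,b(i))$, $v\ne i$. By the claim, every $k\in N_g(i)$ has $d(i,k)\le m_i$, and hence $k\le g(m_i)$. q.e.d.

The last lemma provides an infinite co-r.e. set from which large elements cannot be singled out by elimination.

**Lemma 3.** *There is an r.e. set $Z$ with infinite complement that has the following property. For every co-r.e. $V\subseteq\mathbb N^2$, there are only finitely many $n$ for which $\{y\mid(n,y)\in V\}$ is a singleton $\{x\}$ with $x\ge2^n$ and $x\notin Z$.*

*Proof.* For $e\le n$, say that $(e,n)$ *nominates* $x$ if $x\ge2^n$ and, for some $s$, the number $x$ is the only $y\le2x$ with $(n,y)\notin W_{e,s}$. Let $Z$ be the r.e. set of all nominated numbers.

Suppose that $V$ is the complement of $W_e$, that $n\ge e$, and that the $n$th section of $V$ is $\{x\}$ with $x\ge2^n$. Then $(e,n)$ nominates $x$. So $Z$ has the stated property.

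A pair $(e,n)$ cannot nominate two different numbers $x,x'$ in one interval $[2^r,2^{r+1})$. Indeed, each of them is at most twice the other, so each of $(n,x)$ and $(n,x')$ would have to enter $W_e$ strictly before the other. Moreover, only pairs with $e\le n\le r$ nominate numbers in this interval. Hence $Z$ contains at most $(r+1)^2$ of its $2^r$ elements, and the complement of $Z$ is infinite. q.e.d.

### 3.2. Main Results

We can now describe the suitable spaces of an arbitrary indexed family.

**Theorem 4.** *Let $\psi$ be any class comprising hypothesis space for an indexed family $\mathcal L$. Then $\psi$ is suitable for $\mathcal L$ if and only if*

(1) *$\mathcal L\in LIM$,*

(2) *$\psi$ has a selector, and*

(3) *$\psi$ has a weak padding.*

*Proof. Necessity.* Fix a CLM witnessing suitability. Condition (1) holds by Proposition 2.

If $H_j\ne\emptyset$, let $t^j$ be the text whose $x$th term is $x$ if $x\in H_j$, and $\min H_j$ otherwise. It is computable from $j$ and depends only on $H_j$. Let $A$ be the complement of the r.e. set
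$$\{j\mid H_j\ne\emptyset\text{ and }j\in E(t^j)\}.$$
All indices of a language $L\in range(\mathcal L)$ give the same text, and exactly one of them survives on it. So $A$ is a selector.

Let $D$ be the set of all $j$ for which some non-empty finite sequence $\sigma$ over $H_j$ satisfies
$$i\in E(\sigma)\ \text{ or }\ H_i\ne H_j\qquad\text{for all }i\le j.$$
This set is r.e. For $j\in D$, let $\sigma_j$ be the first such sequence found. Let $P$ be the complement of the r.e. relation
$$\{(j,k)\mid j\in D\text{ and }k\in E(\sigma_jt^j)\}.$$

Suppose $L\subset H_j$ with $L\in range(\mathcal L)$. On a text for $L$, every index of $H_j$ is deleted. A sufficiently long initial segment of this text therefore witnesses $j\in D$.

Now suppose $j\in D$ and $H_j\in range(\mathcal L)$. Then $\sigma_jt^j$ is a text for $H_j$. Exactly one $k$ survives on it, and $H_k=H_j$. The choice of $\sigma_j$ forces $k>j$. Thus $(D,P)$ is a weak padding.

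*Sufficiency.* Let $A$ be a selector, and take $S$ and $Q$ from Lemma 1. Choose uniformly recursive approximations such that $A_s$ decreases to $A$, $Q_s$ decreases to $Q$, and $S_s$ increases to $S$. We may assume that $Q_s(a,n,k)$ implies $k\ge n$. By Proposition 1, fix an algorithm learning $\mathcal L$ in the limit with respect to $\psi$. For the input text $t$, let $h_s$ be its latest guess on $t_s$, or $0$ if it has made none.

The idea is to make each $a\in A$ responsible for keeping one index of $H_a$ alive. It may give this index up only after a fresh one is known to exist.

At any time, each number $a$ has a *level*, initially $0$, and at most one *request*, initially none. On $t_s$, the CLM performs the following stage.

*Stage $s$.*

1. If $s>0$ and $h_s\ne h_{s-1}$, cancel all requests.
2. For every $a\le s$ having a request $n$ with $(a,n)\in S_s$, grant the request: make $n$ the level of $a$, and remove the request.
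3. Give the request $s+1$ to every $a\le s$ that has no request and for which $H_a$ and $H_{h_s}$ do not agree below $s$.
4. Say that $a$ *guards* $k$ if $a\le k$, $a\in A_s$, $t_s^+\subseteq H_a$, and $Q_s(a,n,k)$ holds for $n$ equal to the level or to the request of $a$. Delete all $k\le s$ that are not guarded.

Each stage is effective. A request always exceeds the current level, so levels only increase.

Let $t$ be a text for $L\in range(\mathcal L)$, and let $a^*$ be the index of $L$ in $A$. Let $s_0$ be the least stage from which $h_s$ is constant. After Step 1 of Stage $s_0$, the number $a^*$ has no request, and it never receives another one. Let $n^*$ be its final level. Then $(a^*,n^*)\in S$, so there is a unique $k^*$ with $Q(a^*,n^*,k^*)$. Moreover, $H_{k^*}=L$ and $k^*\ge\max(a^*,n^*)$.

*Claim 1.* The number $k^*$ is never deleted.

It could be deleted only at a stage $s\ge k^*\ge n^*$. If $n^*=0$, then $n^*$ is the level of $a^*$ throughout. Otherwise, $a^*$ received the request $n^*$ at Stage $n^*-1$, the only stage at which this value is issued. This request stayed in force until it became the final level. In both cases, $n^*$ is the level or the request of $a^*$ at every stage $s\ge n^*$. Hence $a^*$ guards $k^*$ at all these stages.

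*Claim 2.* Every $k\ne k^*$ is deleted.

It suffices to show that each $a\le k$ guards $k$ at only finitely many stages.

*Case 1.* $a\notin A$ or $L\not\subseteq H_a$.

For all large $s$, we have $a\notin A_s$ or $t_s^+\not\subseteq H_a$.

*Case 2.* $a=a^*$.

From Stage $s_0$ on, guarding requires $Q_s(a^*,n^*,k)$. This fails for all large $s$.

*Case 3.* $a\in A$, $a\ne a^*$ and $L\subseteq H_a$.

Since $A$ is a selector, $H_a\ne L$. So $a$ is oversized, and $(a,n)\in S$ for all $n$. After Stage $s_0$, no request is cancelled, and hence every request of $a$ is eventually granted. At every sufficiently large stage, $a$ receives a new request if it has none. Therefore its level tends to infinity. Once the level exceeds $k$, the number $a$ cannot guard $k$ again.

By the two claims, $k^*$ is the only survivor. q.e.d.

None of the three conditions follows from the other two.

- Let $\mathcal L$ list $\mathbb N$ and all non-empty finite sets without repetition, and put $H_{\langle i,x\rangle}=L_i$. Then (2) and (3) hold, but (1) fails by Gold (1967).
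- Theorem 10 of Freivalds and Zeugmann (1995) gives an unsuitable class preserving space for an inclusion-free family. Such a family is learned in the limit by guessing the least consistent index, and $(\emptyset,\emptyset)$ is a weak padding. So only (2) fails.
- For a one-to-one class preserving space of a family in $LIM$ that is not inclusion-free, only (3) fails.

Under decidable equality, conditions (2) and (3) reduce to counting indices.

**Corollary 5.** *A class preserving space with decidable equality is suitable for $\mathcal L$ if and only if $\mathcal L\in LIM$ and every non-minimal language has infinitely many indices.*

*Proof.* Necessity is Proposition 2. Conversely, the least indices form a selector. Let $D=\{j\mid H_k=H_j\text{ for some }k>j\}$, and let $P$ relate each $j\in D$ to the least such $k$. Then $(D,P)$ is a weak padding, and Theorem 4 applies. q.e.d.

This contains Theorem 12 of Freivalds and Zeugmann (1995), since a space reducible to a one-to-one space has decidable equality. It also settles all class preserving spaces for families of finite range, where equality is decided by finitely many membership tests. For the pattern languages of Angluin (1980), one suitable and one unsuitable space were exhibited by Freivalds and Zeugmann. We obtain the full classification.

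**Corollary 6.** *A class preserving space for the non-erasing pattern languages over a finite alphabet with at least two letters is suitable if and only if every pattern language with more than one string has infinitely many indices.*

*Proof.* The family is in $LIM$ (Angluin, 1980), and its minimal languages are the singletons. Its languages can be identified from positive and negative data with a single guess (Lange and Zeugmann, 1993a). Hence the canonical pattern of $H_j$ is computable from $j$, and equality is decidable. Apply Corollary 5. q.e.d.

The construction behind Proposition 2(1) repeats all languages infinitely often, while Proposition 2(2) demands this only for the non-minimal ones. The next theorem gives the exact requirement.

**Theorem 7.** *Let $\mathcal L\in LIM$ be one-to-one, and let $Y\subseteq\mathbb N$. The following are equivalent.*

(1) *In some suitable class comprising space, every $L_i$ with $i\in Y$ has finitely many indices.*

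(2) *The same holds in some suitable class preserving space with decidable equality.*

(3) *There is a $\Sigma^0_2$ set $Y'\supseteq Y$ such that $L_i$ is minimal for every $i\in Y'$.*

*Proof.* Clearly (2) implies (1). Assume (1), and fix a corresponding CLM. Let $Y'$ be the set of all $i$ for which there is an $n$ such that $\{0,\dots,n\}\not\subseteq E(\sigma)$ for all finite sequences $\sigma$ over $L_i$. This set is $\Sigma^0_2$. Every such $\sigma$ extends to a text for $L_i$, on which an index of $L_i$ survives. Hence $Y\subseteq Y'$.

Suppose $L\subset L_i$ with $L\in range(\mathcal L)$, and let $n$ be given. Take a text for $L$, with survivor $j$. After some initial segment, all numbers up to $n$ other than $j$ are deleted. Continue this segment to a text for $L_i$. Then $j$ is deleted as well. So $i\notin Y'$, and (3) follows.

Assume (3). Since the complement of $Y'$ is $\Pi^0_2$, there is a recursive relation $\rho$ such that $i\notin Y'$ if and only if $\rho(i,s)$ holds for infinitely many $s$. Enumerate without repetition all pairs $(i,s)$ with $s=0$ or $\rho(i,s)$. Put $H_j=L_i$ if the $j$th pair is $(i,s)$. This space is class preserving and has decidable equality. The language $L_i$ has finitely many indices exactly when $i\in Y'$. By Corollary 5, the space is suitable. q.e.d.

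As a consequence, the counting condition can be far from attainable.

**Corollary 8.** *There is a family $\mathcal L\in LIM$ with infinitely many minimal languages such that every suitable space has infinitely many indices for all but finitely many languages of $\mathcal L$.*

*Proof.* Post's simple set construction, relativized to the halting problem, gives a $\Sigma^0_2$ set $U$ whose complement is infinite and has no infinite $\Sigma^0_2$ subset. Choose a recursive $\rho$ such that $c\in U$ if and only if $\exists n\,\forall s\,\rho(c,n,s)$. Let $\mathcal L$ enumerate without repetition the uniformly recursive languages
$$B_c=\{\langle c,2x\rangle\mid x\in\mathbb N\},$$
$$T_{c,n,r}=\{\langle c,2x\rangle\mid x>r\}\cup\{\langle c,2s+1\rangle\mid s\text{ is least with }\neg\rho(c,n,s)\}.$$
Each of them is determined by $c$, its least even second coordinate, and its odd second coordinate if it has one. A learner reads these data off the text in the limit. At step $s$ it guesses the least $i\le s$, if any, such that $L_i$ agrees below $s$ with the set described by the current data. Thus $\mathcal L\in LIM$.

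No $T_{c,n,r}$ is minimal, since $T_{c,n,r+1}\subset T_{c,n,r}$. The language $B_c$ is minimal exactly when $c\notin U$. If $Y'$ is as in Theorem 7(3), then $\{c\mid\langle c,0\rangle\in L_i\text{ for some }i\in Y'\}$ is a $\Sigma^0_2$ set disjoint from $U$. So $Y'$ is finite, and Theorem 7 gives the assertion. q.e.d.

We turn to the second feature of the known construction, the computability of the repetitions. Call a class preserving space ***redundant*** if every language of $\mathcal L$ has infinitely many indices in it. No method for finding these indices is assumed.

**Theorem 9.** *Let $\mathcal L$ be one-to-one. Every redundant space is suitable for $\mathcal L$ if and only if*

(1) *$\mathcal L\in LIM$,*

(2) *every non-minimal language is isolated, and*

(3) *for every non-decreasing recursive $g$, there are only finitely many $g$-limits.*

*Proof. Sufficiency.* Let $\psi$ be redundant. Let $\nu(j,s)$ be the least $k\ge s$ such that $H_k$ and $H_j$ agree below $s$. Let $u(k,m)$ be the least $i$ such that $L_i$ and $H_k$ agree below $m+1$. Both functions are total and recursive. Put
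$$g(m)=\max\{u(\nu(j,s),m')\mid j,s,m'\le m\}.$$

For $j<n$ we define a sequence of *trials* $k_r=\nu(j,s_r)$, starting with $s_0=n$. If $H_{k_r}=H_j$, the sequence ends and we put $f(j,n)=k_r$. Otherwise, let $m_r=\min(H_{k_r}\triangle H_j)$ and $s_{r+1}=m_r+1$. Since $m_r\ge s_r$, the numbers $s_r$ and $m_r$ increase strictly. When defined, $f(j,n)$ is an index of $H_j$ and is at least $n$.

*Claim 1.* The graph of the partial function $f$ is co-r.e.

We have $f(j,n)=k$ if and only if $k$ is a trial and $H_k=H_j$. It is decidable whether $k$ is a trial. Indeed, $k=k_r$ implies $s_r\le k$, and all terms $s_r\le k$ can be computed successively using $\nu$ and comparisons of languages below $k$.

*Claim 2.* If $f(j,n)$ is undefined, then $H_j$ is a $g$-limit.

Let $H_j=L_i$ and $i_r=u(k_r,m_r)$. Then $d(i,i_r)=m_r$, so the $i_r$ are pairwise distinct. Since $j<s_r\le m_r$, we have $i_r\le g(m_r)$. Hence all $i_r$ lie in $N_g(i)$.

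Let $F$ be the set of $g$-limits. It is finite by (3). Its members are minimal by (2) and Lemma 2(1). So $D=\{j\mid H_j\notin F\}$ is r.e. and contains all oversized indices. By the two claims, $D$ and $\{(j,k)\mid f(j,j+1)=k\}$ form a weak padding.

Call $(j,n)$ *distinguished* if $n$ is the least number greater than $j$ below which $H_j$ agrees neither with any $H_{j'}$, $j'<j$, nor with any member of $F$. This property is decidable. A number $j$ begins a distinguished pair exactly when it is the least index of a language outside $F$, and then the pair is unique. The set
$$\{k\mid f(j,n)=k\text{ for some distinguished }(j,n)\text{ with }j<n\le k\}$$
is co-r.e. and consists of exactly one index of each language outside $F$. Adding one index for each member of $F$ gives a selector. By Theorem 4, $\psi$ is suitable.

*Necessity.* Redundant spaces exist, so (1) follows from Proposition 2. Suppose that (2) or (3) fails. By Lemma 2(1), we can choose $g$ and $X\in\{X_0,X_1\}$ such that either some $L_i$ with $i\in X$ is a non-minimal $g$-limit, or infinitely many $L_i$ with $i\in X$ are $g$-limits.

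Take $Z$ from Lemma 3, and let $Z_m$ be its part enumerated within $m$ steps. Call $m$ a *switch point* of $\langle i,x\rangle$ if
$$i\in X,\qquad x+2^i\in Z_m,\qquad d(i,k)=m\ \text{ for some }k\in C_g(i).$$
This is decidable, because such a $k$ is at most $g(m)$. If there is no switch point, put $H_{\langle i,x\rangle}=L_i$. Otherwise, take the least switch point and the least corresponding $k$, and put $H_{\langle i,x\rangle}=L_k$.

To decide whether $y\in H_{\langle i,x\rangle}$, it suffices to look for switch points up to $y$. A later switch does not affect $y$. So we have defined a class preserving space $\psi$. It is redundant, since the complement of $Z$ is infinite.

*Claim 3.* If $i\in X$ and $L_i$ is a $g$-limit, then the indices of $L_i$ are exactly the numbers $\langle i,x\rangle$ with $x+2^i\notin Z$.

An index with a switch point describes some $L_k$ with $k\notin X$, and hence does not describe $L_i$. An index $\langle i',x\rangle$ without a switch point describes $L_{i'}$. By Lemma 2(2), $\langle i,x\rangle$ has a switch point if and only if $x+2^i\in Z$. This proves the claim.

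Assume that $\psi$ is suitable.

*Case 1.* Some $L_i$ with $i\in X$ is a non-minimal $g$-limit.

Let $a$ be an index of $L_i$; it is oversized. Take $Q$ from Theorem 4 and Lemma 1, and consider the co-r.e. relation
$$V=\{(n,x+2^i)\mid Q(a,\langle i,2^n\rangle,\langle i,x\rangle)\}.$$
For every $n$, exactly one $k$ satisfies $Q(a,\langle i,2^n\rangle,k)$. This $k$ is an index of $L_i$ and is at least $\langle i,2^n\rangle$. By Claim 3, $k=\langle i,x\rangle$ with $x\ge2^n$ and $x+2^i\notin Z$. Thus $V$ contradicts Lemma 3.

*Case 2.* Infinitely many $L_i$ with $i\in X$ are $g$-limits.

By Theorem 4 there is a selector $A$. The relation
$$V=\{(i,x+2^i)\mid\langle i,x\rangle\in A,\ x+2^i\notin Z\}$$
is co-r.e. By Claim 3, for infinitely many $i$ its $i$th section is a singleton whose element is at least $2^i$ and lies outside $Z$. This contradicts Lemma 3 again. q.e.d.

In particular, redundancy suffices for every family in $LIM$ whose languages are all isolated. On the other hand, it already fails to suffice for the family consisting of $\{0\}$, $\{0,1\}$ and the sets $\{0,1,n\}$, $n\ge2$. Here $\{0,1\}$ is neither minimal nor isolated.

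Theorem 9 also shows that weak padding cannot be replaced by computable padding in Theorem 4.

**Corollary 10.** *There are a family $\mathcal L$ and a suitable class preserving space for which no partial recursive function maps every oversized index to a different index of the same language.*

*Proof.* Put $H_{2x}=\{0\}$ and $j(e,x)=2\langle e,x\rangle+1$. Let $H_{j(e,x)}$ contain $0$ and $2e+1$. Add the element $2\langle e,s\rangle+2$ if $\varphi_e(j(e,0))$ halts in exactly $s$ steps, with value $v$, and either $x=0$, or $x$ is even and greater than $v$.

This is a redundant space for a family of finite languages. The family is therefore in $LIM$. Its only non-isolated language is $\{0\}$, which is minimal. By Theorem 9, the space is suitable.

The index $j(e,0)$ is oversized. If $\varphi_e(j(e,0))=v$, then every other index of $H_{j(e,0)}$ has the form $j(e,x)$ with $x>v$, and so is greater than $v$. Hence $\varphi_e$ fails on $j(e,0)$. q.e.d.

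Finally, the sets $N_g(i)$ also describe absolute co-learning. The following theorem is an intrinsic form of the criteria of Kummer (1995) and Jain et al. (2000). Its proof uses the familiar device of offering two equal hypotheses and separating them once one is deleted, as in Theorem 10 of Freivalds and Zeugmann (1995).

**Theorem 11.** *A one-to-one family $\mathcal L$ is absolutely co-learnable if and only if*

(1) *$\mathcal L$ is inclusion-free, and*

(2) *for every non-decreasing recursive $g$, there is a recursive $b$ such that $k\le b(i)$ whenever $k\in N_g(i)$.*

*Proof. Sufficiency.* By (1), $\mathcal L\in LIM$. Let $\psi$ be class preserving. By Corollary 5, it suffices to compute from $j$ the number $i$ with $H_j=L_i$.

Define $u$ as in the proof of Theorem 9. Put $g(m)=\max\{u(j,m')\mid j,m'\le m\}$, and take $b$ from (2). Search for an $m\ge j$ such that $i=u(j,m)$ satisfies $d(i,k)\le m$ for all $k\le b(i)$, $k\ne i$. The search ends, because $u(j,m)$ is eventually constant.

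Suppose $H_j\ne L_i$. Then $m'=\min(H_j\triangle L_i)$ exceeds $m$. The number $k=u(j,m')$ satisfies $d(i,k)=m'$ and $k\le g(m')$. So $k\in N_g(i)$ and $k\le b(i)$, contrary to the choice of $m$. Hence $H_j=L_i$.

*Necessity.* Condition (1) follows by applying Proposition 2(2) to $\mathcal L$ itself as hypothesis space. For (2), fix $g$ and $X\in\{X_0,X_1\}$. By Lemma 2(3), it suffices to bound $C_g(i)$ recursively for $i\in X$.

For each $i\in X$, give $L_i$ the *names* $(i,e,0)$ and $(i,e,1)$, for all $e\in\mathbb N$. Initially, every $e$ is unused. Treat the numbers $k\notin X$ in increasing order, as follows.

If $k\in C_g(i)$ for some $i$, then $i$ is the parent of $k$ and lies in $X$. In this case, look for the least unused $e\le k$ such that $(i,e,0)$ or $(i,e,1)$ belongs to $W_{e,d(i,k)}$. If there is one, reassign such a name to $L_k$ and declare $e$ used. In all other cases, give $L_k$ a new name $(k)$.

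Each name is reassigned at most once. Each $L_i$ with $i\in X$ keeps a name, and each $L_k$ with $k\notin X$ gets exactly one. Membership of $y$ in the final language of a name $(i,e,\beta)$ is decided once all $k\le g(y)$ have been treated, since a later reassignment has $d(i,k)>y$. Enumerating the names without repetition thus gives a class preserving space.

By Theorem 4, this space has a selector. Let $W_e$ be the set of names outside the selector. Then $e$ is never used, for otherwise the only name of some language would lie in $W_e$. So, for every $i\in X$, both $(i,e,0)$ and $(i,e,1)$ remain names of $L_i$, and one of them belongs to $W_e$. Let $\theta(i)$ be the first step at which one of them is enumerated. The function $\theta$ is computable on $X$.

Choose $k_0\ge e$ such that no $e'<e$ becomes used while a number $k\ge k_0$ is treated. Let $i\in X$ and $k\in C_g(i)$ with $k\ge k_0$. Then $d(i,k)<\theta(i)$, since otherwise some $e'\le e$ would become used at $k$. Hence $k\le g(\theta(i))$, and $\max(k_0,g(\theta(i)))$ is the required bound. q.e.d.
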